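\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\vspace{1ex}}
\def\real{\mathbb{R}}

\begin{document}

\title{An elementary complexity analysis of Newton path-following for strongly convex multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bergou, Diouane and Kungurtsev state that, once one Pareto optimal point of a strongly convex problem is known, Newton path-following reaches each further point of a grid in $\mathcal{O}(\log\log(1/\epsilon))$ iterations. We derive this bound from a single mean value identity, without the implicit function theorem or any perturbation theory. The statement needs one correction: the Lipschitz condition on the Hessian that the original argument invokes must be assumed. Two examples show that the bound is otherwise false.
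\end{abstract}

\section{Introduction}

This note concerns the problem
\begin{equation}\label{eq:moo}
\min_{x\in\real^n}\ f(x)=\big(f_1(x),\ldots,f_m(x)\big),
\end{equation}
in which every $f_i$ is strongly convex and of class $C^2$. For each weight $\lambda$ in the simplex $S=\{\lambda\in\real^m_+:\sum_i\lambda_i=1\}$, the scalarized problem
\begin{equation}\label{eq:scalar}
\min_{x\in\real^n}\ \sum_{i=1}^m\lambda_if_i(x)
\end{equation}
has a unique solution $x_\lambda$, which is Pareto optimal for~\eqref{eq:moo}. The task is to solve~\eqref{eq:scalar} to accuracy $\epsilon$ at all points of a grid $\Lambda\subset S$ of width $d$. Gradient descent does this in $\mathcal{O}(\log(1/\epsilon))$ iterations per point. The main result of Bergou, Diouane and Kungurtsev~\cite[Theorem 3.1]{BDK} is that a predictor-corrector method needs only
\begin{equation}\label{eq:bound}
N_\epsilon+\mathcal{O}\left(\left\lfloor\frac1d\right\rfloor^{m-1}\log\log\frac1\epsilon\right)
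\end{equation}
iterations in all, provided that $d\le 2/(\omega\eta)$. Here $N_\epsilon$ is the cost of the first point, $\eta$ measures how fast $x_\lambda$ moves with $\lambda$, and $\omega$ is an affine covariant Lipschitz constant of the Hessian.

The argument in~\cite{BDK} differentiates the path $\lambda\mapsto x_\lambda$ twice. It calls on the implicit function theorem, strong regularity~\cite{Robinson,DKRV}, a perturbation theorem from~\cite{BS}, and two convergence theorems from~\cite{Deuflhard}. We use none of these. We write the gradient as an averaged Hessian times the error, and this one identity controls the predictor, the corrector and the stopping test.

The theorem cannot be proved exactly as printed. In~\cite[Lemma 3.1]{BDK} the Hessian is said to be affine covariant Lipschitz, with $\omega$ equal to the condition number. The inequality verified there, however, concerns differences of gradients, whereas the Newton theorems applied afterwards require one for differences of Hessians. We therefore assume the latter, and we show by example that a correction is unavoidable. With $\omega$ so understood we obtain the whole result: the same algorithm, the same $\eta$, the bound~\eqref{eq:bound}, and the range $d\le2/(\omega\eta)$ including its endpoint.

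Several ingredients are known. Lemma~\ref{lem:newton} is the classical local estimate for Newton's method, in the affine covariant form of~\cite{DP} and~\cite[Theorem 2.3]{Deuflhard}; we include its proof. Continuity estimates for $x_\lambda$ based on strong convexity appear in~\cite{HI,RSM}, and~\cite{RSM} also bounds the error of a tangent computed at an inexact point. In Lemma~\ref{lem:pred} we borrow the familiar contraction estimate for a gradient step~\cite{Polyak}. Related tracking schemes are analyzed in~\cite{DKRV,SMKLR,LG}, and the complexity of warm starts along a Pareto front was studied earlier in~\cite{Fliege}. What we add is the short route to~\eqref{eq:bound}, the margin that makes the endpoint work, and the correction.

Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:complexity} proves the bound. Section~\ref{sec:examples} contains the two examples, and Section~\ref{sec:conclusion} concludes.

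\section{Path-following along the Pareto front}\label{sec:alg}

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. The gradient and Hessian of~\eqref{eq:scalar} are
\[
g_\lambda(x)=\sum_{i=1}^m\lambda_i\nabla f_i(x),\qquad H_\lambda(x)=\sum_{i=1}^m\lambda_i\nabla^2f_i(x),
\]
and the tangent predictor from a weight $\lambda$ to a weight $\mu$ is
\begin{equation}\label{eq:pred}
P_{\lambda\mu}(x)=x-H_\lambda(x)^{-1}\big(g_\mu(x)-g_\lambda(x)\big).
\end{equation}
This is formula (10) of~\cite{BDK}. Formula (5) there has a plus sign, evidently a misprint; see Remark~\ref{rem:constants}. Like the proof in~\cite{BDK}, we use just two properties of the grid $\Lambda=\{\lambda^{(0)},\ldots,\lambda^{(p-1)}\}$:
\begin{equation}\label{eq:grid}
p\le\left\lfloor\frac1d\right\rfloor^{m-1},\qquad\|\lambda^{(k+1)}-\lambda^{(k)}\|_\infty\le d\quad(0\le k\le p-2).
\end{equation}
The method is stated as Algorithm~\ref{alg:PF}. Each predictor step and each Newton step counts as one iteration.

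\begin{algorithm}[ht]
\caption{Newton path-following~\cite{BDK}.}\label{alg:PF}
\DontPrintSemicolon
\KwIn{A grid $\Lambda\subset S$ satisfying~\eqref{eq:grid} and a tolerance $\epsilon>0$.}
\KwOut{Approximate Pareto optimal points $x^{(0)},\ldots,x^{(p-1)}$.}
By any method, find $x^{(0)}$ with $\|x^{(0)}-x_{\lambda^{(0)}}\|\le\epsilon$.\;
\For{$k=0,\ldots,p-2$}{
Put $\lambda=\lambda^{(k)}$ and $\mu=\lambda^{(k+1)}$.\;
\textbf{Step 1 (predictor).} Put $y_0=P_{\lambda\mu}(x^{(k)})$.\;
\textbf{Step 2 (corrector).} Iterate $y_{j+1}=y_j-H_\mu(y_j)^{-1}g_\mu(y_j)$, and let $x^{(k+1)}$ be the first $y_j$ with $\|g_\mu(y_j)\|\le\epsilon$.\;
}
\end{algorithm}

\section{Bounding the Complexity of Algorithm~\ref{alg:PF}}\label{sec:complexity}

The first assumption is that of~\cite{BDK}. The second is the affine covariant Lipschitz condition, which we need only near the solutions.

\begin{assumption}\label{asm:convex}
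Each $f_i$ is of class $C^2$, and there are constants $0<c\le L$ with $cI\preceq\nabla^2f_i(x)\preceq LI$ for all $i$ and $x$.
\end{assumption}

\begin{assumption}\label{asm:lip}
There is $\omega>0$ such that, for all $\mu\in S$ and all $y,z$ at distance at most $2/\omega$ from $x_\mu$,
\[
\left\|H_\mu(y)^{-1}\big(H_\mu(z)-H_\mu(y)\big)(z-y)\right\|\le\omega\|z-y\|^2.
\]
\end{assumption}

Since $g_\lambda(x_\lambda)=0$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:mean}
g_\lambda(x)=A_\lambda(x)(x-x_\lambda),\qquad A_\lambda(x)=\int_0^1H_\lambda\big(x+t(x_\lambda-x)\big)\,dt.
\end{equation}
Under Assumption~\ref{asm:convex}, both $H_\lambda(x)$ and $A_\lambda(x)$ are symmetric with eigenvalues in $[c,L]$. Hence
\begin{equation}\label{eq:residual}
c\|x-x_\lambda\|\le\|g_\lambda(x)\|\le L\|x-x_\lambda\|.
\end{equation}
Taking $x=0$ shows that $\|x_\lambda\|\le R:=\max_i\|\nabla f_i(0)\|/c$ for every $\lambda\in S$.

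We first treat the predictor started from an exact solution.

\begin{lemma}\label{lem:pred}
Under Assumption~\ref{asm:convex} there is $\eta>0$, depending only on $f$, such that for all $\lambda,\mu\in S$,
\begin{equation}\label{eq:eta}
\|x_\lambda-P_{\lambda\mu}(x_\lambda)\|+\|x_\lambda-x_\mu\|\le\eta\|\mu-\lambda\|_\infty.
\end{equation}
Every such $\eta$ satisfies
\begin{equation}\label{eq:gain}
\|P_{\lambda\mu}(x_\lambda)-x_\mu\|\le\left(1-\frac cL\right)\eta\|\mu-\lambda\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=x_\lambda-P_{\lambda\mu}(x_\lambda)$, $b=x_\lambda-x_\mu$, $H=H_\lambda(x_\lambda)$ and $A=A_\mu(x_\lambda)$. By~\eqref{eq:pred} and~\eqref{eq:mean},
\[
Ha=Ab=g_\mu(x_\lambda)=\sum_{i=1}^m(\mu_i-\lambda_i)\nabla f_i(x_\lambda).
\]
So~\eqref{eq:eta} holds for any $\eta\ge\frac2c\max_{\|x\|\le R}\sum_i\|\nabla f_i(x)\|$. Because $Ha=Ab$, we also have
\[
P_{\lambda\mu}(x_\lambda)-x_\mu=b-a=(I-A/L)\,b-(I-H/L)\,a.
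\]
Both matrices on the right have norm at most $1-c/L$, which gives~\eqref{eq:gain}.
\end{proof}

The same identity handles the corrector.

\begin{lemma}\label{lem:newton}
Under Assumptions~\ref{asm:convex} and~\ref{asm:lip}, suppose that $\frac\omega2\|y_0-x_\mu\|\le1-\theta$ with $0<\theta<1$. Then the iterates of Step 2 satisfy
\[
\|g_\mu(y_j)\|\le\frac{2L}{\omega}\exp(-\theta\,2^j).
\]
\end{lemma}

\begin{proof}
Put $u_j=x_\mu-y_j$ and $r_j=\frac\omega2\|u_j\|$. Substituting~\eqref{eq:mean} into the Newton step gives
\begin{equation}\label{eq:newton}
y_{j+1}-x_\mu=\int_0^1H_\mu(y_j)^{-1}\big(H_\mu(y_j+tu_j)-H_\mu(y_j)\big)u_j\,dt.
\end{equation}
If $r_j\le1$, Assumption~\ref{asm:lip} bounds the norm of the integrand by $\omega t\|u_j\|^2$, so $r_{j+1}\le r_j^2$. By induction $r_j\le(1-\theta)^{2^j}\le\exp(-\theta\,2^j)$. Now apply~\eqref{eq:residual}.
\end{proof}

The algorithm predicts from inexact points, and the factor $1-c/L$ in~\eqref{eq:gain} leaves room for this.

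\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{asm:convex} and~\ref{asm:lip} hold, and let $\eta>0$ satisfy~\eqref{eq:eta}. Let $N_\epsilon$ be the number of iterations spent on $x^{(0)}$, let $\bar d$ be the desired resolution of the grid, and suppose that
\[
d\le\min\left(\frac2{\omega\eta},\bar d\right).
\]
Then there is $\epsilon_0>0$, depending only on $f$, $c$, $L$ and $\omega$, such that for $0<\epsilon\le\epsilon_0$ Algorithm~\ref{alg:PF} terminates after at most
\[
N_\epsilon+\left\lfloor\frac1d\right\rfloor^{m-1}(1+J_\epsilon)\quad\text{iterations, where}\quad J_\epsilon=\left\lceil\log_2\left(\frac{2L}c\ln\frac{2L}{\omega\epsilon}\right)\right\rceil.
\]
In particular~\eqref{eq:bound} holds, with a constant that does not depend on the grid.
\end{theorem}

\begin{proof}
Put $\theta=c/(2L)$. The map $(\lambda,\mu,x)\mapsto P_{\lambda\mu}(x)$ is continuous, hence uniformly continuous on $S\times S\times\{\|x\|\le R+1\}$. So there is $\delta\in(0,1]$ such that, for all $\lambda,\mu\in S$,
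\[
\|x-x_\lambda\|\le\delta\quad\Longrightarrow\quad\frac\omega2\|P_{\lambda\mu}(x)-P_{\lambda\mu}(x_\lambda)\|\le\theta.
\]
Let $\epsilon\le\epsilon_0:=\min\big(\delta,c\delta,L/(2\omega)\big)$; the last entry ensures that $J_\epsilon\ge1$.

Suppose that $x^{(k)}$ has been computed, and put $\lambda=\lambda^{(k)}$, $\mu=\lambda^{(k+1)}$. Then $\|x^{(k)}-x_\lambda\|\le\delta$, by the initialization if $k=0$, and by the stopping test and~\eqref{eq:residual} otherwise. Together with~\eqref{eq:gain}, this gives
\[
\frac\omega2\|y_0-x_\mu\|\le\theta+(1-2\theta)\frac{\omega\eta d}2\le1-\theta.
\]
By Lemma~\ref{lem:newton}, the corrector returns $x^{(k+1)}$ within $J_\epsilon$ steps. Each grid point after the first thus costs at most $1+J_\epsilon$ iterations, and~\eqref{eq:grid} bounds the number of points.
\end{proof}

This completes the proof of~\eqref{eq:bound}. The remaining material compares our hypotheses with those of~\cite{BDK}.

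\begin{remark}\label{rem:constants}\rm
The constant $\eta$ constructed in the proof of~\cite[Lemma 3.2]{BDK} is a bound on the derivative of $x_\lambda$ plus a Lipschitz constant of $x_\lambda$. With weights measured in the maximum norm, as its use in~\cite[Lemma 3.3]{BDK} requires, these two summands bound the two terms of~\eqref{eq:eta}. So Theorem~\ref{th:main} applies to that very constant.

If one knows only that the predictor from $x_\lambda$ has error at most $\eta\|\mu-\lambda\|_\infty$, the same proof works for $d<2/(\omega\eta)$. One takes $\theta=\frac12(1-\omega\eta d/2)$ and replaces $2L/c$ by $1/\theta$ in $J_\epsilon$; then $\epsilon_0$ depends on $\theta$. This version also covers the misprinted sign, for which the predictor error is $a+b$.
\end{remark}

\begin{remark}\label{rem:local}\rm
Given Assumption~\ref{asm:convex}, Assumption~\ref{asm:lip} holds whenever the Hessians are locally Lipschitz, for instance when $f$ is $C^3$. Indeed, if they are $M$-Lipschitz on $\{\|x\|\le R+1\}$, then $\omega=\max(2,M/c)$ will do. The value $L/c$ of~\cite{BDK} can even be kept in place of $\omega$ in the condition on $d$, provided $\eta$ is multiplied by $\max(1,\omega c/L)$, which preserves~\eqref{eq:eta}.
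\end{remark}

\begin{remark}\label{rem:C2}\rm
Under Assumption~\ref{asm:convex} alone, the cost per point on a fine enough grid is $o(\log(1/\epsilon))$. To see this we use a modulus of continuity, as in~\cite{Keller}. Let
\[
\rho(s)=\frac1c\max\left\{\|\nabla^2f_i(y)-\nabla^2f_i(z)\|:\ i\le m,\ \|y\|,\|z\|\le R+1,\ \|y-z\|\le s\right\},
\]
which decreases to $0$ as $s\downarrow0$. Fix $s\in(0,1]$ with $\rho(s)\le\frac12$, let $d\le s/\eta$, and write $e_j=\|y_j-x_\mu\|$. For small $\epsilon$, inequality~\eqref{eq:gain} and the uniform continuity of $P$ give $e_0\le s$. By~\eqref{eq:newton}, $e_{j+1}\le\rho(e_j)e_j$ whenever $e_j\le1$. Hence $e_j\le2^{-j}s$, and then $e_j\le s\prod_{l<j}\rho(2^{-l}s)$. This is $\mathcal{O}(\gamma^j)$ for every $\gamma>0$, and the claim follows from~\eqref{eq:residual}.

If the Hessians are locally H\"older, so that $\rho(s)\le Cs^\alpha$ with $\alpha>0$, choose $s$ with $Cs^\alpha\le\frac12$. The same recursion gives $Ce_j^\alpha\le2^{-(1+\alpha)^j}$, and~\eqref{eq:bound} is recovered for $d\le s/\eta$.
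\end{remark}

\section{Two Illustrative Examples}\label{sec:examples}

We now show that~\cite[Theorem 3.1]{BDK} does need correcting. Both examples place a well-known kind of Newton misbehavior on a Pareto front. Take $n=1$, $m=2$, an odd $C^1$ function $h$ with $1\le h'\le4$, and
\[
f_1(x)=\int_0^xh(t)\,dt+x,\qquad f_2(x)=\int_0^xh(t)\,dt-x.
\]
Then $g_\lambda(x)=h(x)+\lambda_1-\lambda_2$. Assumption~\ref{asm:convex} holds with $c=1$ and $L=4$, and~\eqref{eq:eta} holds with $\eta=4$.

Let $1/d\ge12$ be an even integer, and let $\lambda_1$ run through $d,2d,\ldots,1-d$. We examine the step from $\lambda=(\frac12-d,\frac12+d)$ to $\mu=(\frac12,\frac12)$. If the algorithm never reaches this step, then~\eqref{eq:bound} has already failed. At this step
\[
g_\mu=h,\qquad x_\mu=0,\qquad h(x_\lambda)=2d,\qquad P_{\lambda\mu}(x)=x-\frac{2d}{h'(x)},\qquad|x^{(k)}-x_\lambda|\le\epsilon.
\]

\paragraph{Assumption~\ref{asm:convex} does not suffice, however fine the grid.}
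For $0<x\le1/e$ put $\ell=\ln(1/x)$ and $h(x)=x(1+1/\ell)$, so that $h'(x)=1+1/\ell+1/\ell^2$. Continue $h$ with slope $3$ beyond $1/e$, and extend it as an odd function. It is $C^1$, with $h'(0)=1$ and $1\le h'\le3$. On $(0,1/e]$ the Newton map is
\[
T(x)=x-\frac{h(x)}{h'(x)}=\frac x{\ell^2+\ell+1}.
\]
Since $0<x_\lambda\le2d$, the point $P_{\lambda\mu}(x_\lambda)=T(x_\lambda)$ lies in $(0,1/e)$. By continuity there is $\beta>0$ such that $y_0\in[\beta,1/e]$ for all small $\epsilon$. The iterates $y_j$ are then positive and decreasing. As long as the stopping test fails we have $2y_j\ge h(y_j)>\epsilon$, and therefore $y_{j+1}\ge y_j/(3\ln^2(2/\epsilon))$. If the corrector stops at step $J$, then
\[
\epsilon\ge h(y_J)\ge y_J\ge\beta\big(3\ln^2(2/\epsilon)\big)^{-J},
\quad\text{so}\quad
J\ge\left(\frac12-o(1)\right)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.
\]
Thus~\eqref{eq:bound} fails for one fixed $f$ and arbitrarily small $d$, and no choice of positive constants $\omega$ and $\eta$ can restore it. The example also shows that the first bound of Remark~\ref{rem:C2} is sharp to within a factor $\log\log(1/\epsilon)$.

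\paragraph{Smoothness does not justify taking $\omega=L/c$.}
Let $\sigma$ be an odd $C^\infty$ function with $0\le\sigma'\le3$ and $\sigma(t)=1$ for $t\ge\frac12$. Put $h(x)=x+d\,\sigma(x/d)$. With $\omega=L/c=4$ and $\eta=4$, the condition $d\le2/(\omega\eta)=\frac18$ holds. For $|x|\ge d/2$ we have $h(x)=x+d\operatorname{sign}x$, so a Newton step sends $x$ to $-d\operatorname{sign}x$. Here $x_\lambda=d$, so for $\epsilon\le d/2$ the predictor gives $y_0=x^{(k)}-2d\le-d/2$. The corrector then alternates between $d$ and $-d$, with residual $2d>\epsilon$, and never stops.

\medskip
Neither example depends on the sign in~\eqref{eq:pred}. With a plus sign, $P_{\lambda\mu}(x_\lambda)\in(0,4d]\subset(0,1/e)$ in the first and $y_0\ge d/2$ in the second, and the arguments are unchanged.

\section{Conclusion}\label{sec:conclusion}

The complexity of Newton path-following on a strongly convex Pareto front can be read off from the identity $g_\lambda(x)=A_\lambda(x)(x-x_\lambda)$, with no differentiation of the solution path. Under the affine covariant Lipschitz condition, each grid point after the first costs $\mathcal{O}(\log\log(1/\epsilon))$ iterations throughout the range $d\le2/(\omega\eta)$. When the Hessians are merely continuous this can fail, although the cost on a fine enough grid remains $o(\log(1/\epsilon))$.

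\begin{thebibliography}{99}

\bibitem{BDK} E.~Bergou, Y.~Diouane, and V.~Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, April 2020. Our numbering and comments refer to this version.

\bibitem{BS} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{Deuflhard} P.~Deuflhard. \emph{Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms}. Springer, 2011.

\bibitem{DP} P.~Deuflhard and F.~A. Potra. Asymptotic mesh independence of Newton--Galerkin methods via a refined Mysovskii theorem. \emph{SIAM J. Numer. Anal.}, 29:1395--1412, 1992.

\bibitem{DKRV} A.~L. Dontchev, M.~I. Krastanov, R.~T. Rockafellar, and V.~M. Veliov. An Euler--Newton continuation method for tracking solution trajectories of parametric variational inequalities. \emph{SIAM J. Control Optim.}, 51:1823--1840, 2013.

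\bibitem{Fliege} J.~Fliege. An efficient interior-point method for convex multicriteria optimization problems. \emph{Math. Oper. Res.}, 31:825--845, 2006.

\bibitem{HI} N.~Hamada and S.~Ichiki. Simpliciality of strongly convex problems. arXiv:1912.09328, 2019.

\bibitem{Keller} H.~B. Keller. Newton's method under mild differentiability conditions. \emph{J. Comput. System Sci.}, 4:15--28, 1970.

\bibitem{LG} H.~Liu and P.~Grigas. New methods for parametric optimization via differential equations. arXiv:2306.08812, 2023.

\bibitem{Polyak} B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem{Robinson} S.~M. Robinson. Strongly regular generalized equations. \emph{Math. Oper. Res.}, 5:43--62, 1980.

\bibitem{RSM} A.~Roy, G.~So, and Y.-A. Ma. Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145, 2023.

\bibitem{SMKLR} A.~Simonetto, A.~Mokhtari, A.~Koppel, G.~Leus, and A.~Ribeiro. A class of prediction-correction methods for time-varying convex optimization. arXiv:1509.05196, 2015.

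\end{thebibliography}

\end{document}
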